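# REMOVING ALIASING WITH FOURTH-ORDER CUMULANTS: GENERIC BAND-LIMITED LINEAR RANDOM FIELDS ON A FIXED GRID

Claude

*Autonomous unpublished manuscript*

**Abstract:** The covariances of a stationary random field on a grid determine only a folded version of its spectral density. We show that fourth-order cumulants can undo the folding. We consider moving averages of non-Gaussian Lévy noise on $\mathbb R^d$, with unknown kernel and unknown noise law. The kernel is band-limited to a known ball, box or similar set, which may exceed the Nyquist cube by any factor. If the folded spectral density is positive and the kernel satisfies an explicit, generic rank condition, then the variance and the fourth-order cumulants on the grid determine the whole spectral density. Assume also eight moments and Sobolev smoothness $\beta>d/2$. Then regularized inverse estimators based on $N$ grid values recover the spectral density with mean integrated squared error $O(N^{-2\beta/(2\beta+d)})$, and the covariance at every real lag at the root-$N$ rate, locally uniformly in the kernel. If the noise has a Gaussian component, no other placement of the $N$ sites improves the first rate. For $d\ge2$, identification fails without a band limit, and for wide bands the rate cannot hold uniformly over a large Sobolev ball.

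*Key words and phrases:* Aliasing, gridded data, linear random field, minimax rate, Nyquist frequency, trispectrum.

## 1. Introduction

Let $X=\{X(t),t\in\mathbb R^d\}$ be the real linear random field

$$X(t)=\int a(t-s)\,Z(ds),\tag{1.1}$$

where $Z$ is a homogeneous Lévy basis with mean zero. For $d=1$, this is a process with stationary independent increments. Let $\kappa_r$ be the $r$th cumulant of $Z([0,1]^d)$, and write $\tilde a(\omega)=\int e^{-i\omega\cdot s}a(s)ds$. The covariance function and spectral density of $X$ are

$$R(t)=\kappa_2\int a(s)a(s+t)ds,\qquad f(\omega)=(2\pi)^{-d}\kappa_2|\tilde a(\omega)|^2.$$

Suppose that $X$ is observed on a grid, rescaled to be $\mathbb Z^d$. The covariances of the data determine only the folded density $\sum_m f(\omega+2\pi m)$. Estimation is therefore usually confined to the Nyquist cube $Q=[-\pi,\pi]^d$, and the power outside $Q$ becomes bias.

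Huang, Hsing and Cressie (2011) estimated $f$ by a regularized fit to products of pairs of observations. They analyzed their estimator under (1.1), with $d=1$ and a finite fourth moment. For grid spacing $\pi/\nu$, their mean squared error bound has order $(\nu/N)^{4/5}+\nu^{-2}$, so it does not vanish on a fixed grid. The usual remedies change the design. One can sample at irregular sites (Shapiro and Silverman (1960), Masry (1978), and Geoga and Beckman (2025)), or let the spacing shrink (Srivastava and Sengupta (2009), and Kartsioukas, Stoev and Hsing (2023)).

Non-Gaussian data are known to carry further information. Lii and Rosenblatt (1982) used higher-order spectra to recover the phase of a discrete-time filter, and Hinich and Wolinsky (1988) used the bispectrum to test for aliasing. Gong et al. (2015) and Tank, Fox and Shojaie (2019) identified subsampled first-order vector autoregressions. Bendory et al. (2020) recovered a finite vector from independent, randomly shifted and downsampled copies, using third moments and a prior. These recovery results for subsampled data concern finite-dimensional models. For Lévy-driven moving averages on a fixed grid, Belomestny, Panov and Woerner (2019) estimated the noise law when the kernel is known.

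In this paper both the kernel and the noise law are unknown and nonparametric. The fourth-order cumulant, which enters the analysis of Huang, Hsing and Cressie (2011) as a nuisance term in the variance, becomes the source of information. We show that, for a generic band-limited kernel with positive folded density, it separates all of the aliases. This holds in every dimension and for every non-Gaussian $Z$ with a fourth moment. No lower order can work for all such $Z$, because odd cumulants vanish when $Z$ is symmetric.

Section 2 defines the estimator. Section 3 gives the rank condition, the identification theorem, and upper and lower bounds on the mean squared error. Section 4 describes two obstructions for spatial data, and Section 5 contains a discussion. The proofs are in the Appendix.

## 2. Methodology

Fix a compact convex set $B\subset\mathbb R^d$ that is invariant under sign changes of the coordinates and whose interior $B^\circ$ contains $Q$. Large centered balls and boxes are examples. Enlarging $B$ is equivalent to making the grid coarser. Let $\mathcal B$ be the space of real integrable functions whose Fourier transforms vanish outside $B$.

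Write $|\cdot|$ for the maximum norm of a vector, $\langle s\rangle=1+|s|$, and

$$\|g\|_\gamma^2=\int\langle s\rangle^{2\gamma}g(s)^2ds,\qquad\gamma\in\mathbb R.$$

For sequences on $\mathbb Z^d$, the integral is replaced by a sum. The norm $\|g\|_\gamma$ is equivalent to the norm of $\tilde g$ in the Sobolev space $W_\gamma$ of order $\gamma$. For $\beta>d/2$ and $L>1$, define

$$\mathcal A=\{b\in\mathcal B:\|b\|_0=1,\ \|b\|_\beta\le L\}.$$

By Rellich's theorem, $\mathcal A$ is compact in $\|\cdot\|_\gamma$ for each $\gamma<\beta$. These norms and the $L^1$ norm all induce the same topology on $\mathcal A$.

For $j=(j_1,j_2)\in\mathbb Z^d\times\mathbb Z^d$ and $k\in\mathbb Z^d$, put

$$\Gamma_j(b)(k)=\int b(s+k)b(s+j_1)b(s+j_2)b(s)ds.$$

The joint characteristic function of $X$ at sites $t_l$ is

$$\exp\int\Psi\Big(\sum_l\theta_la(s+t_l)\Big)ds,\tag{2.1}$$

where $\Psi$ is the characteristic exponent of $Z$ (Rajput and Rosiński (1989)). Hence

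$$c_j(k)\equiv\operatorname{cum}\{X(k),X(j_1),X(j_2),X(0)\}=\kappa_4\Gamma_j(a)(k).\tag{2.2}$$

Here $\kappa_4$ is the fourth moment of the Lévy measure, so $\kappa_4>0$ exactly when $Z$ is not Gaussian.

Suppose that $X$ is observed on $\{1,\ldots,n\}^d$. Let $N=n^d$ and $K=\lceil N^{1/(2\beta+d)}\rceil$, so that $K=o(n)$. For lags of norm at most $K$, estimate the second and fourth moments by averaging the corresponding products over base points in $\{K+1,\ldots,n-K\}^d$. Truncate the estimated second moments to $[-4L,4L]$. Let $\hat\kappa_2$ be the resulting estimate of $\mathbb EX(0)^2$, and let $\hat c_j(k)$ be the plug-in estimate of $c_j(k)$.

For $0\le\gamma<\beta$, let $(\hat a,\hat\kappa_4)$ be a measurable minimizer over $(b,\kappa)\in\mathcal A\times[0,L]$ of

$$S_\gamma(b,\kappa)=\sum_{|j|\le K}\sum_{|k|\le K}2^{-|j|}\langle k\rangle^{-2\gamma}\big[\hat c_j(k)-\kappa\Gamma_j(b)(k)\big]^2.\tag{2.3}$$

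A minimizer exists by compactness. Define $\hat f_\gamma$ and $\hat R_\gamma$ as the spectral density and covariance function associated with $(\hat a,\hat\kappa_2)$. The Sobolev constraint plays the part of a roughness penalty, and $\hat f_\gamma$ is nonnegative by construction.

## 3. Gridded Data

### 3.1. Regular kernels

For $\eta\in\mathbb R^d$ and $\alpha=(m_1,\ldots,m_4)\in(\mathbb Z^d)^4$, define

$$\phi_{\alpha,\eta}(\omega)=\tilde a(\omega+\eta+2\pi m_1)\,\overline{\tilde a(\omega+\eta+2\pi m_2)}\;\tilde a(\omega+2\pi m_3)\,\overline{\tilde a(\omega+2\pi m_4)}.$$

Let $A(\eta)$ be the finite set of $\alpha$ such that, for some $\omega\in Q$, all four arguments lie in $B^\circ$. For any other $\alpha$, the band limit forces $\phi_{\alpha,\eta}$ to vanish on $Q$. Call $a\in\mathcal B$ *regular* if the following conditions hold.

**(C1)** $\sum_m|\tilde a(\omega+2\pi m)|^2>0$ for all $\omega$.

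**(C2)** There is a nonempty open set $V\subset\{\eta:\eta+Q\subset B^\circ\}$ such that, for every $\eta\in V$, the functions $\phi_{\alpha,\eta}$, $\alpha\in A(\eta)$, are linearly independent on $Q$.

Condition (C1) says that the folded spectral density is positive. Condition (C2) says that a finite Gram determinant is nonzero, and it is generic in the following sense.

**Proposition 1.** *The regular kernels form an open subset of $\mathcal B$ in the $L^1$ norm. There is a finite-dimensional space $\mathcal E\subset\mathcal B$ of Schwartz functions such that, for every $a\in\mathcal B$, the kernel $a+g$ satisfies* (C2) *for Lebesgue-almost every $g\in\mathcal E$.*

Thus every kernel in $\mathcal B$ that satisfies (C1) can be made regular by an arbitrarily small perturbation.

### 3.2. Identification

**Theorem 2.** *Let $X$ and $X'$ be fields of the form* (1.1)*, with kernels $a,b\in\mathcal B$ and possibly different noises having finite fourth moments. Assume that $a$ is regular and that the noise of $X$ is not Gaussian. If $X$ and $X'$ have the same fourth-order cumulants on $\mathbb Z^d$, then $b=c\,a(\cdot+\delta)$ for some $c\ne0$ and $\delta\in\mathbb R^d$. If their variances also agree, then their spectral densities agree on all of $\mathbb R^d$.*

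The competing kernel $b$ need not be regular. The remaining ambiguity is unavoidable, since a shift or rescaling of the kernel can be absorbed into $Z$.

To see the mechanism, let $\mathbb T=\mathbb R^d/\mathbb Z^d$ and $e_m(s)=e^{2\pi im\cdot s}$. Collect the aliases of $\omega$ into a trigonometric polynomial, the Zak transform of $a$:

$$p_\omega(s)=\sum_m\tilde a(\omega+2\pi m)e_m(s)=\sum_ka(s+k)e^{-i\omega\cdot(s+k)}.\tag{3.1}$$

The second equality is Poisson's formula. Covariances on the grid reveal only the norm of $p_\omega$ in $L^2(\mathbb T)$. By contrast, summing and periodizing with (3.1) gives

$$\sum_{j,k}\Gamma_j(a)(k)\,e^{-i(\omega+\eta)\cdot k+i\omega\cdot j_1+i(\omega'+\eta)\cdot j_2}=\big(p_{\omega+\eta}\bar p_\omega,\ p_{\omega'+\eta}\bar p_{\omega'}\big)_{L^2(\mathbb T)}.\tag{3.2}$$

So each slice of the trispectrum is a Gram kernel. It determines the products $p_{\omega+\eta}\bar p_\omega$ up to a unitary map, and the multiplicative relations among the products then determine that map. The device of fixing such a map through rank-one relations comes from overcomplete source separation (Cardoso (1991), and De Lathauwer, Castaing and Cardoso (2007)). There the sources are finite in number. Here they form a continuum, and their positions must also be recovered.

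### 3.3. The mean squared error

We allow the true kernel to be only approximately band-limited, and we measure the remainder by

$$\|g\|_*^2=\sum_k\langle k\rangle^{2\beta}\sup_{s\in k+[0,1]^d}g(s)^2.$$

**Theorem 3.** *Let $\beta>d/2$, and let $\mathcal K\subset\mathcal A$ be a compact set of regular kernels. Assume that the kernel in* (1.1) *is $a=a_0+a_1$, with $a_0\in\mathcal K$ and $\|a_1\|_*\le1$, and that*

$$\kappa_4\ge1/L,\qquad\mathbb EZ([0,1]^d)^8\le L.\tag{3.3}$$

*Then, for $N\ge N_0$,*

$$\mathbb E\int_{\mathbb R^d}(\hat f_0-f)^2\le C\big[N^{-2\beta/(2\beta+d)}+\|a_1\|_*^2\big].\tag{3.4}$$

*If $d/2<\gamma<\beta$, then also, for every $t\in\mathbb R^d$,*

$$\mathbb E[\hat R_\gamma(t)-R(t)]^2\le C\langle t\rangle^{2\gamma}\big[N^{-1}+\|a_1\|_*^2\big].\tag{3.5}$$

*The constants $C$ and $N_0$ depend only on $B,\beta,\gamma,L$ and $\mathcal K$.*

The estimators do not use $\mathcal K$. When $a_1=0$, no aliasing term remains, even if almost all of the power of $X$ lies outside $Q$. In that case (3.5) gives root-$N$ estimation of the covariance at lags shorter than the grid spacing, which no pair of observations realizes.

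**Theorem 4.** *Let $Z$ have finite variance and a nonzero Gaussian component. Let $a_0\in\mathcal A$ satisfy $\|a_0\|_\beta<L$, and let $\mathcal K$ be a neighborhood of $a_0$ in $\mathcal A$. There is a $c>0$ such that, for all large $N$, any $N$ distinct sites in $\mathbb R^d$, and any estimator $\check f$ based on $X$ at those sites,*

$$\sup_{a\in\mathcal K}\mathbb E\int(\check f-f)^2\ge cN^{-2\beta/(2\beta+d)}.$$

If $a_0$ is regular, its small closed neighborhoods in $\mathcal A$ are compact sets of regular kernels. Hence, for noise that satisfies (3.3) and has a Gaussian component, the rate in (3.4) with $a_1=0$ is locally minimax. It is also the best rate over all placements of the sites, even when the law of $Z$ is known.

## 4. Two Obstructions for Spatial Data

When $d\ge2$, there are smooth volume-preserving maps, other than translations, that commute with the grid. An example is the shear

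$$\varphi_\varepsilon(s)=(s_1+\varepsilon\sin2\pi s_2,\ s_2,\ldots,s_d).$$

Such maps limit every estimation method, whether or not it is based on cumulants.

**Theorem 5.** *Let $d\ge2$, and let $Z$ have finite positive variance.*

(i) *For nonzero $a\in\mathcal B$ and $\varepsilon\ne0$, the kernels $a$ and $a\circ\varphi_\varepsilon$ give the same law on $\mathbb Z^d$ but different spectral densities. The second density decays faster than exponentially.*

(ii) *Suppose that $Z$ has a nonzero Gaussian component and that $B\supset[-2\pi q,2\pi q]^d$ for an integer $q\ge2$. If $L$ is large enough, there is a $c>0$ such that, for all large $N$, every estimator based on $N$ grid values satisfies*

$$\sup_{a\in\mathcal A}\mathbb E\int(\check f-f)^2\ge cN^{-1/q}.$$

By (i), rapid spectral decay cannot replace the band limit in Theorem 2, and some term involving $a_1$ is needed in (3.4). Since $1/q\le1/2<2\beta/(2\beta+d)$, part (ii) shows that $\mathcal K$ cannot in general be replaced by $\mathcal A$ in Theorem 3.

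## 5. Discussion and Conclusions

Adding an independent Gaussian field to $X$ leaves (2.2) unchanged. Under such contamination, Theorem 2 still identifies $f$ up to a constant factor.

Several questions remain. The band $B$ and the constants $\beta$ and $L$ are taken as known. The constant in Theorem 3 comes from a compactness argument, so we do not know how it grows with $B$. The criterion (2.3) is not convex, and we make no claim about its computational cost.

In summary, for non-Gaussian linear fields with regular band-limited kernels,

1. the variance and fourth-order cumulants on one fixed grid determine the unaliased spectral density, in every dimension;
2. under the moment and smoothness conditions of Theorem 3, the density is estimable at the usual nonparametric rate, and covariances off the grid at the parametric rate;
3. if the noise also has a Gaussian component, no irregular or finer design of the same size improves the nonparametric rate.

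## Appendix

Throughout, $C$ and $c$ are positive constants that may change from line to line, and $\mathbf 1_l$ is the $l$th unit vector. Define

$$I(\omega)=\{m:\omega+2\pi m\in B^\circ\},\qquad\mathcal P(\omega)=\operatorname{span}\{e_m:m\in I(\omega)\}.$$

For $a\in\mathcal B$, the function $\tilde a$ is continuous and vanishes off $B^\circ$. Therefore $p_\omega\in\mathcal P(\omega)$. Also,

$$p_{\omega+2\pi m}=e_{-m}\,p_\omega,\tag{A.1}$$

so $p_{\omega+\eta}\bar p_\omega$ is periodic in $\omega$. Let $\mathcal P=\sum_{\omega\in Q}\mathcal P(\omega)$ and

$$\mathcal T_\eta=\operatorname{span}\{P\bar H:P\in\mathcal P(\omega+\eta),\ H\in\mathcal P(\omega),\ \omega\in Q\}.$$

Each of these spaces is spanned by finitely many of the $e_m$. We use two elementary facts.

**(F1)** If $\omega\in Q$, every $m\in I(\omega)$ is joined to $0$ by unit steps within $I(\omega)$. Indeed, moving $m_l$ one step toward zero does not increase $|\omega_l+2\pi m_l|$, and $B$ is convex and sign-invariant. Since $Q\subset B^\circ$, we have $e_{\mathbf 1_l}\in\mathcal T_0$ for each $l$. For $\eta\in V$ and $\omega\in Q$, the constant $1$ lies in both $\mathcal P(\omega)$ and $\mathcal P(\omega+\eta)$.

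**(F2)** Trigonometric polynomials form an integral domain whose units are the monomials, that is, the nonzero multiples of the $e_m$. So a trigonometric polynomial of modulus one is a monomial. If multiplication by a ratio of trigonometric polynomials preserves a nonzero finite-dimensional space of trigonometric polynomials, then the ratio is constant, as one sees by taking an eigenvector.

**Proof of Proposition 1.** Condition (C1) is open because the folded density is continuous and periodic, and $\sup|\tilde a|\le\int|a|$.

For $\eta'$ near $\eta$, we have $A(\eta)\subset A(\eta')$. Hence any nonempty bounded open set contains a point $\eta_0\notin2\pi\mathbb Z^d$ near which $A(\cdot)$ is constant: take a point where its cardinality is largest. Linear independence at $\eta_0$ is equivalent to

$$\det\{\phi_{\alpha,\eta_0}(\omega_{\alpha'})\}_{\alpha,\alpha'\in A(\eta_0)}\ne0$$

for some points $\omega_{\alpha'}\in Q$. This persists under small changes of $\eta_0$ and $a$. Thus (C2) is open, and it suffices to verify it at one such $\eta_0$ with $\eta_0+Q\subset B^\circ$.

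For each $\alpha\in A(\eta_0)$, choose $\omega_\alpha\in Q$ at which the four arguments of $\phi_{\alpha,\eta_0}$ lie in $B^\circ$. Perturb these points so that all of $\pm\omega_\alpha$ and $\pm(\omega_\alpha+\eta_0)$ are distinct modulo $2\pi\mathbb Z^d$. Regard the values of $\tilde a$ at the aliases of $\omega_\alpha$ and $\omega_\alpha+\eta_0$ in $B^\circ$ as complex variables. They can be varied freely by adding Hermitian-symmetric smooth bumps supported in $B^\circ$. Let $\mathcal E$ be the real span of the inverse transforms of these bumps.

The determinant is a polynomial in the variables and their conjugates. Different columns involve different variables, and the nonzero entries in one column are distinct monomials. The product of the diagonal entries therefore cannot cancel. So the polynomial is nonzero, and its zero set is Lebesgue-null. $\square$

Call $\Phi(P,H)$ a *biform* if it is a linear function of the products $P_{m_1}\bar P_{m_2}H_{m_3}\bar H_{m_4}$ of Fourier coefficients. When forming biforms, we extend linear maps on $\mathcal T_\eta$ or $\mathcal P$ by zero on the other $e_m$.

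**Lemma A.1.** *Let $a$ be regular and $\eta\in V$.*

(i) *If a biform vanishes at $(p_{\omega+\eta},p_\omega)$ for all $\omega\in Q$, then it vanishes on $\mathcal P(\omega+\eta)\times\mathcal P(\omega)$ for all $\omega\in Q$.*

(ii) *As $\omega$ ranges over $Q$, the functions $p_{\omega+\eta}\bar p_\omega$, $|p_\omega|^2$ and $p_\omega$ span $\mathcal T_\eta$, $\mathcal T_0$ and $\mathcal P$, respectively.*

**Proof.** By (C2), the coefficients of the biform indexed by $A(\eta)$ are zero. This proves (i). For (ii), let a linear functional $\ell$ annihilate one of the three families. Apply (i) to $|\ell(P\bar H)|^2$, $|P_0|^2\ell(|H|^2)$ or $|P_0|^2|\ell(H)|^2$, respectively, and polarize in the second case. It follows that $\ell$ annihilates the stated space. $\square$

**Proof of Theorem 2.** Taking $j=k=0$ in (2.2) shows that the noise of $X'$ also has a positive fourth cumulant. After rescaling $b$, we may assume that $\Gamma_j(b)=\Gamma_j(a)$ for all $j$. Let $q_\omega$ be the transform (3.1) of $b$. By (3.2) and Lemma A.1(ii), for $\eta\in V\cup\{0\}$ there is a unitary map $U_\eta$ of $\mathcal T_\eta$ such that

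$$U_\eta(p_{\omega+\eta}\bar p_\omega)=q_{\omega+\eta}\bar q_\omega,\qquad\omega\in\mathbb R^d.$$

Fix $\eta\in V$ and $t\in\mathbb T$. The identity

$$|U_\eta(P\bar H)(t)|^2=U_0(|P|^2)(t)\;U_0(|H|^2)(t)\tag{A.2}$$

holds at $(P,H)=(p_{\omega+\eta},p_\omega)$. By Lemma A.1(i), it holds on $\mathcal P(\omega+\eta)\times\mathcal P(\omega)$ for each $\omega\in Q$.

*Step 1: $U_0$ is a composition operator.* Put $w=U_01$, and suppose that $w(t)\ne0$. Take $P=1$ in (A.2) and polarize in $H$. With $\lambda_m=\overline{U_\eta e_{-m}(t)}$, this gives

$$w(t)\,U_0e_{m-m'}(t)=\lambda_m\bar\lambda_{m'},\qquad m,m'\in I(\omega).$$

The case $m=m'$ shows that $w(t)^2=|\lambda_m|^2$. Hence $w(t)$ is real, and

$$U_0e_{m-m'}(t)/w(t)=\lambda_m/\lambda_{m'}.$$

In particular, $U_0e_{\mathbf 1_l}(t)/w(t)$ has modulus one, and we write it as $e^{2\pi ix_l(t)}$. Following the paths in (F1), we get $\lambda_m=\lambda_0e_m(x(t))$. Therefore

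$$U_0F(t)=w(t)F(x(t)),\qquad F\in\mathcal T_0.$$

Every point evaluation on $\mathcal T_0$ has norm $(\dim\mathcal T_0)^{1/2}$, and $U_0$ is unitary. So $|w(t)|=1$. The continuous nonzero function $w$ thus takes values in $\{0,1,-1\}$ and must be constant. Since $U_0|p_\omega|^2\ge0$, we have $w\equiv1$. By (F2), each $U_0e_{\mathbf 1_l}$ is a monomial, so $x(t)=Et+\tau$ for an integer matrix $E$.

*Step 2: the other slices.* Now (A.2) reads $|U_\eta(P\bar H)(t)|=|P(x(t))|\,|H(x(t))|$. Split each of $P$ and $H$ into a constant and a polynomial vanishing at $x(t)$. Only the two constants contribute, so

$$U_\eta F=\chi_\eta\cdot(F\circ x),\qquad\chi_\eta=U_\eta1,\quad|\chi_\eta|=1.$$

By (F2), $\chi_\eta$ is a monomial.

*Step 3: the phases.* By (C1) and unitarity, $|q_\omega|^2=|p_\omega\circ x|^2$ is not identically zero. The ratio $\rho_\omega=q_\omega/(p_\omega\circ x)$ therefore has modulus one almost everywhere. By dominated convergence, it is continuous in $\omega$ as an element of $L^2(\mathbb T)$. Step 2 gives

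$$\rho_{\omega+\eta}=\chi_\eta\rho_\omega,\qquad\omega\in\mathbb R^d,\ \eta\in V.$$

The set of $\eta$ for which $\rho_{\omega+\eta}/\rho_\omega$ is a monomial not depending on $\omega$ is a subgroup of $\mathbb R^d$. It contains the open set $V$, so it is all of $\mathbb R^d$. By continuity, the exponent of this monomial is constant in $\eta$, hence zero. Its coefficient is then a continuous character $e^{i\eta\cdot\delta}$. Thus

$$q_\omega(t)=e^{i\omega\cdot\delta}\rho_0(t)\,p_\omega(x(t)).$$

Replace $\omega$ by $\omega+2\pi\mathbf 1_l$, and apply (A.1) to both $p$ and $q$. This gives $e^{-2\pi it_l}=e^{2\pi i\delta_l}e^{-2\pi ix_l(t)}$, so $x(t)=t+\delta$ on $\mathbb T$.

The functions $p_\omega(\cdot+\delta)$, $\omega\in Q$, span $\mathcal P$, and $q_\omega\in\mathcal P$ for these $\omega$. Hence $\rho_0\mathcal P\subset\mathcal P$, and $\rho_0$ is constant by (F2). Comparing coefficients yields $\tilde b(\omega)=\rho_0e^{i\omega\cdot\delta}\tilde a(\omega)$. Both kernels are real, so $b=\pm a(\cdot+\delta)$.

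The two spectral densities are therefore proportional. They are equal if the variances agree. $\square$

The next three lemmas turn identification into stability.

**Lemma A.2.** *Let $a$ be regular and $h\in\mathcal B$. Suppose that the derivative of $\Gamma_j(a+\varepsilon h)(k)$ at $\varepsilon=0$ vanishes for all $j,k$. Then $h=v\cdot\nabla a$ for some $v\in\mathbb R^d$.*

**Proof.** Let $r_\omega$ be the transform (3.1) of $h$. For $\eta\in V\cup\{0\}$, put

$$F_\omega=p_{\omega+\eta}\bar p_\omega,\qquad\dot F_\omega=r_{\omega+\eta}\bar p_\omega+p_{\omega+\eta}\bar r_\omega.$$

Both lie in $\mathcal T_\eta$. Differentiating (3.2) gives $(\dot F_\omega,F_{\omega'})+(F_\omega,\dot F_{\omega'})=0$. Since the $F_{\omega'}$ span $\mathcal T_\eta$, every linear relation among the $F_\omega$ also holds among the $\dot F_\omega$. So $\dot F_\omega=M_\eta F_\omega$ for a skew-adjoint map $M_\eta$ of $\mathcal T_\eta$. The map $M_0$ commutes with conjugation, because it sends a real spanning family to real functions.

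For $\eta\in V$, the product rule and Lemma A.1(i) give

$$2\operatorname{Re}\{\bar PH\,M_\eta(P\bar H)\}=|H|^2M_0(|P|^2)+|P|^2M_0(|H|^2)\tag{A.3}$$

on $\mathcal P(\omega+\eta)\times\mathcal P(\omega)$, for each $\omega\in Q$.

Fix $t$. Taking $P=1$ shows that $M_0(|H|^2)(t)=0$ whenever $H(t)=0$. Polarize this statement using the polynomials $e_m/e_m(t)-1$. With $g(m)=M_0e_m(t)/e_m(t)-M_01(t)$, we obtain

$$g(m-m')=g(m)+g(-m'),\qquad m,m'\in I(\omega).$$

Thus $g(-m)=-g(m)$ and $g(m-m')=g(m)-g(m')$. By (F1), $g$ is linear. It is purely imaginary, since $\overline{g(m)}=g(-m)$. Consequently

$$M_0F=uF+v\cdot\nabla F,\qquad F\in\mathcal T_0,$$

where $u$ and the components of $v$ are real trigonometric polynomials.

Let $\Lambda$ be the set of exponents of $\mathcal T_0$, which is symmetric. The function $F=\sum_{m\in\Lambda}e_m(\cdot-t)$ represents evaluation at $t$, and $\nabla F(t)=0$. So $(M_0F,F)=u(t)|\Lambda|$, and skew-adjointness forces $u=0$.

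Next let $m$ be an extreme point of the convex hull of $\Lambda$. We have $(m\cdot v)e_m\in\mathcal T_0$. If $m'$ is an exponent of the real function $m\cdot v$, then both $m+m'$ and $m-m'$ lie in $\Lambda$, so $m'=0$. The extreme points span $\mathbb R^d$, and hence $v$ is constant.

Put $M=M_\eta-v\cdot\nabla$. Then (A.3) becomes $\operatorname{Re}\{\bar PH\,M(P\bar H)\}=0$. Evaluate this at $t$ with $P=1+zP'$ and $H=1+z'H'$, where $P'(t)=H'(t)=0$ and $z,z'\in\mathbb C$ are arbitrary. It follows that $MP'$, $M\bar H'$ and $M(P'\bar H')$ all vanish at $t$. Thus $M$ is multiplication by $\psi_\eta=M1$, which is constant by (F2).

Set $\sigma_\omega=(r_\omega-v\cdot\nabla p_\omega)/p_\omega$. The conclusions for $M_0$ and $M_\eta$ say that

$$\sigma_\omega+\bar\sigma_\omega=0,\qquad\sigma_{\omega+\eta}-\sigma_\omega=\psi_\eta.$$

The subgroup argument of Step 3 extends the second relation to all $\eta$. The function $\eta\mapsto\psi_\eta$ is additive. It is continuous at zero, as one sees at a point where $p_0\ne0$, so it is linear. By (A.1), $\psi_{2\pi\mathbf 1_l}=2\pi iv_l$. Hence $\sigma_\omega=\sigma_0+iv\cdot\omega$.

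As before, $\sigma_0\mathcal P\subset\mathcal P$, so $\sigma_0$ is an imaginary constant. Comparing coefficients gives $h=v\cdot\nabla a+\sigma_0a$. Since $h$ is real, $\sigma_0=0$. $\square$

Any $g$ with $\operatorname{supp}\tilde g\subset B$ equals its convolution with a fixed Schwartz function. The Cauchy–Schwarz inequality then gives, for each real $\gamma$,

$$|g(s)|\le C\langle s\rangle^{-\gamma}\|g\|_\gamma,\qquad\|\partial_lg\|_\gamma\le C\|g\|_\gamma,\qquad\sum_k\langle k\rangle^{2\gamma}g(s+k)^2\le C\langle s\rangle^{2|\gamma|}\|g\|_\gamma^2,$$

as well as $\|g\|_*\le C\|g\|_\beta$. Define $T_Gg(k)=\int g(s+k)G(s)ds$. By Minkowski's inequality,

$$\|T_Gg\|_\gamma\le C\|g\|_\gamma\int\langle s\rangle^{|\gamma|}|G(s)|ds.\tag{A.4}$$

With $G_j(b)(s)=b(s)b(s+j_1)b(s+j_2)$, we have $\Gamma_j(b)=T_{G_j(b)}b$. In particular,

$$\sup_j\sup_{b\in\mathcal A}\|\Gamma_j(b)\|_\beta\le C.\tag{A.5}$$

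The next lemma is a multichannel sampling inequality of the type introduced by Papoulis (1977). Here the kernel supplies its own channels.

**Lemma A.3.** *Let $a\in\mathcal A$ be regular. There is a finite set $J$ such that, for $|\gamma|\le\beta$ and every $h$ with $\|h\|_{-\beta}<\infty$ and $\operatorname{supp}\tilde h\subset B$,*

$$\|h\|_\gamma\le C\sum_{j\in J}\|T_{G_j(a)}h\|_\gamma.$$

*In particular, the left side is finite whenever the right side is.*

**Proof.** Write $G_j=G_j(a)$. By Poisson's formula, the Fourier series of $T_{G_j}h$ is the periodic distribution

$$Y_j(\omega)=\sum_m\tilde h(\omega+2\pi m)\,\overline{\tilde G_j(\omega+2\pi m)}.$$

The products are well defined. Indeed, $\tilde G_j\in W_\beta$, and for $\beta>d/2$ the algebra $W_\beta$ acts by bounded multiplication on $W_\gamma$, $|\gamma|\le\beta$.

Fix $\omega_0\in B$, and let $\bar I=\{m:\omega_0+2\pi m\in B\}$. We claim that the matrix with entries $\overline{\tilde G_j(\omega_0+2\pi m)}$, with rows $j$ and columns $m\in\bar I$, is injective. A null vector defines a polynomial $H=\sum_{m\in\bar I}H_me_m$ such that

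$$\int e^{i\omega_0\cdot s}H(s)G_j(s)ds=0\quad\text{for all }j.$$

Multiply by $e^{-i\omega\cdot(j_1-j_2)}$, sum over $j$, and use (3.1). This gives $\int_{\mathbb T}H\bar p_{\omega_0}|p_\omega|^2=0$ for all $\omega$. By Lemma A.1(ii), $H\bar p_{\omega_0}$ is orthogonal to $\mathcal T_0$.

On the other hand, if $m\in\bar I$ and $m'\in I(\omega_0)$, a small change in $\omega_0$ puts both aliases in $B^\circ$. Hence $H\bar p_{\omega_0}\in\mathcal T_0$. It follows that $H\bar p_{\omega_0}=0$, and (C1) gives $H=0$. This proves the claim.

Choose $|\bar I|$ rows that form an invertible matrix at $\omega_0$. Near $\omega_0$, this matrix stays invertible, its inverse has entries locally in $W_\beta$, and only the terms $m\in\bar I$ contribute to $Y_j$. Solve for the term $m=0$, and patch the solutions with a finite smooth partition of unity on $B$. We obtain $\tilde h=\sum_{j\in J}\theta_jY_j$, where the $\theta_j\in W_\beta$ have compact support and do not depend on $h$. The multiplier bound completes the proof. $\square$

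If $b$ and $b(\cdot+\delta)$ both lie in $\mathcal A$, then $\langle\delta\rangle\le\langle s\rangle\langle s+\delta\rangle$ and the Cauchy–Schwarz inequality give $\langle\delta\rangle^\beta\le L^2$. Put $\Delta=L^{2/\beta}$, so that every such shift has $|\delta|\le\Delta-1$. Define

$$D_\gamma(a,b)=\min_{\pm,\ |\delta|\le\Delta}\|a\pm b(\cdot+\delta)\|_{-\gamma}.$$

For finite-dimensional unknowns, it is a familiar principle that injectivity of a map and of its derivative yields Lipschitz stability on compact sets (see, e.g., Alberti and Santacesaria (2022)). Lemma A.3 lets us use this principle in infinite dimensions.

**Lemma A.4.** *Let $\mathcal K\subset\mathcal A$ be a compact set of regular kernels, and let $0\le\gamma<\beta$. There are a finite set $J$ and a constant $C$ such that, for all $a\in\mathcal K$, $b\in\mathcal A$ and $\lambda\ge0$,*

$$D_\gamma(a,b)\le C\sum_{j\in J}\|\Gamma_j(a)-\lambda\Gamma_j(b)\|_{-\gamma}.$$

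**Proof.** Suppose not. Then there are $a_n\in\mathcal K$, $b_n\in\mathcal A$ and $\lambda_n\ge0$ such that $\varepsilon_n=D_\gamma(a_n,b_n)>0$ and

$$\|\Gamma_j(a_n)-\lambda_n\Gamma_j(b_n)\|_{-\gamma}=o(\varepsilon_n)\quad\text{for every }j.\tag{A.6}$$

The $\varepsilon_n$ are bounded. Pass to a subsequence along which $a_n\to a\in\mathcal K$ and $b_n\to b\in\mathcal A$. The entry $j=k=0$ shows that $\lambda_n\to\lambda=\int a^4/\int b^4$. So $\Gamma_j(a)=\Gamma_j(\lambda^{1/4}b)$ for all $j$. The proof of Theorem 2 and the normalization in $\mathcal A$ give $\lambda=1$ and $b=\pm a(\cdot+\delta)$. Hence $\varepsilon_n\to0$.

Replace $b_n$ by the signed shift of it that is closest to $a_n$ in the definition of $D_\gamma$. This does not change $\Gamma_j(b_n)$. Every limit point of the minimizing shifts has norm at most $\Delta-1$, so these shifts are eventually interior. The new $b_n$ are bounded in $\|\cdot\|_\beta$ and converge to $a$ in $\|\cdot\|_\gamma$.

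Put $h_n=(b_n-a_n)/\varepsilon_n$, so that $\|h_n\|_{-\gamma}=1$. Along a subsequence, $h_n$ converges weakly and locally uniformly to some $h$ with $\|h\|_{-\gamma}\le1$ and $\operatorname{supp}\tilde h\subset B$. The normalization gives $\int h_n(a_n+b_n)=0$. Optimality of the shift gives $\int\langle s\rangle^{-2\gamma}h_n\nabla b_n=0$. In the limit,

$$\int ha=0,\qquad\int\langle s\rangle^{-2\gamma}h\,\nabla a=0.\tag{A.7}$$

Let $\dot G_{jn}=[G_j(b_n)-G_j(a_n)]/\varepsilon_n$. This is a sum of three products, each made of one translate of $h_n$ and two translates of $a_n$ or $b_n$. For fixed $j$, the integral of $|\dot G_{jn}|$ over $|s|>r$ is $O(r^{\gamma-\beta})$, uniformly in $n$. So $\dot G_{jn}\to\dot G_j$ in $L^1$, where $\dot G_j$ is the derivative of $G_j$ at $a$ in the direction $h$. Moreover, $\int\langle s\rangle^\beta|\dot G_j|<\infty$. Indeed, one factor $a$ absorbs the weight, and the product of $h$ with the other factor is integrable.

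With $\mu_n=(1-\lambda_n)/\varepsilon_n$, relation (A.6) becomes

$$\|T_{G_j(b_n)}h_n+T_{\dot G_{jn}}a_n-\mu_n\Gamma_j(b_n)\|_{-\gamma}\to0.\tag{A.8}$$

The entry $j=k=0$ shows that $\mu_n$ has a finite limit $\mu$. Taking limits entry by entry,

$$T_{G_j(a)}h+T_{\dot G_j}a=\mu\Gamma_j(a).\tag{A.9}$$

By (A.4) and (A.5), this implies $\|T_{G_j(a)}h\|_\beta<\infty$. Lemma A.3 then gives $\|h\|_\beta<\infty$, so $h\in\mathcal B$.

The left side of (A.9) is the derivative of $\Gamma_j$ at $a$ in the direction $h$. Since $\Gamma_j$ is homogeneous of degree four, Lemma A.2 applies to $h-\mu a/4$. Thus $h=\mu a/4+v\cdot\nabla a$. The first relation in (A.7) gives $\mu=0$, and the second then gives $h=0$.

It follows that $\dot G_{jn}\to0$ in $L^1$, so $\|T_{\dot G_{jn}}a_n\|_0\to0$ by (A.4). Also, $\int\langle s\rangle^\gamma|G_j(b_n)-G_j(a)|\to0$. Therefore (A.8) implies that $\|T_{G_j(a)}h_n\|_{-\gamma}\to0$ for every $j$. By Lemma A.3, $\|h_n\|_{-\gamma}\to0$, which is a contradiction. $\square$

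**Proof of Theorem 3.** Since $\beta>d/2$ and $\|a\|_*\le C$, we have $\sup_s\sum_k|a(s+k)|\le C$.

Consider a product of two or four grid values of $X$, and its translate by $t\in\mathbb Z^d$. Their covariance is a finite sum of products of cumulants of order at most eight. In each product, some cumulant involves variables from both groups. All of the cumulants are bounded. The absolute value of the linking cumulant, summed over $t$, is at most

$$C\sum_t\int|a(s+k)a(s+t+k')|ds\le C.$$

Thus every sample moment has variance at most $C/N$, uniformly in its lags. Since $|R|\le4L$, truncation does not increase the error. Hence

$$\mathbb E[\hat c_j(k)-c_j(k)]^2\le C/N,\qquad\mathbb E(\hat\kappa_2-\kappa_2)^2\le C(N^{-1}+\|a_1\|_*^2).$$

The inequality $\|T_Gg\|_0\le C\|g\|_*\int|G|$ needs no band limit. By telescoping, it gives $\|\Gamma_j(a)-\Gamma_j(a_0)\|_0\le C\|a_1\|_*$, uniformly in $j$. So $S=S_\gamma(a_0,\kappa_4)$ satisfies

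$$\mathbb ES\le C\Big[N^{-1}\sum_{|k|\le K}\langle k\rangle^{-2\gamma}+\|a_1\|_*^2\Big].$$

Let $J$ be as in Lemma A.4, and take $N$ so large that $|j|\le K$ on $J$. The pair $(a_0,\kappa_4)$ is feasible in (2.3). By the triangle inequality, for $j\in J$,

$$\sum_{|k|\le K}\langle k\rangle^{-2\gamma}\big[\kappa_4\Gamma_j(a_0)(k)-\hat\kappa_4\Gamma_j(\hat a)(k)\big]^2\le CS.$$

By (A.5), the corresponding sum over $|k|>K$ is at most $CK^{-2\beta-2\gamma}$. Lemma A.4 with $\lambda=\hat\kappa_4/\kappa_4$ now yields

$$\mathbb ED_\gamma(a_0,\hat a)^2\le C\Big[N^{-1}\sum_{|k|\le K}\langle k\rangle^{-2\gamma}+K^{-2\beta-2\gamma}+\|a_1\|_*^2\Big].$$

The first two terms are $O(N^{-2\beta/(2\beta+d)})$ when $\gamma=0$, and $O(N^{-1})$ when $\gamma>d/2$.

Signed shifts of $\hat a$ change neither $\hat f_\gamma$ nor $\hat R_\gamma$. The Fourier transforms involved are uniformly bounded, so Parseval's identity and the Cauchy–Schwarz inequality give

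$$\|\hat f_0-f\|_{L^2}\le C\big[|\hat\kappa_2-\kappa_2|+D_0(a_0,\hat a)+\|a_1\|_*\big],$$

$$|\hat R_\gamma(t)-R(t)|\le C\big[|\hat\kappa_2-\kappa_2|+\langle t\rangle^\gamma D_\gamma(a_0,\hat a)+\|a_1\|_*\big].$$

These bounds prove (3.4) and (3.5). $\square$

For distinct sites $t_1,\ldots,t_N$, let $\mathbb P_g$ be the law of the observations under the kernel $g$. Let $\Sigma_g$ be the Gram matrix in $L^2$ of the functions $g(t_l-\cdot)$. It is invertible when $g\ne0$.

**Lemma A.5.** *Let $Z$ have finite variance and a nonzero Gaussian component. If $a\ne0$ and $\Sigma_{b-a}\le\zeta^2\Sigma_a$ with $0\le\zeta\le1/2$, then the Kullback–Leibler divergence of $\mathbb P_b$ from $\mathbb P_a$ is at most $CN\zeta^2$.*

**Proof.** Write $Z=\sigma W+Z'$, where $W$ is Gaussian white noise and $Z'$ is the independent jump part. Revealing $Z'$ can only increase the divergence. Given $Z'$, the two laws are normal, with covariance matrices $\sigma^2\Sigma_b$ and $\sigma^2\Sigma_a$.

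By the triangle inequality, $(1-\zeta)^2\Sigma_a\le\Sigma_b\le(1+\zeta)^2\Sigma_a$. So the covariance part of the divergence is at most $CN\zeta^2$. The difference of the conditional means has second-moment matrix at most $\kappa_2\Sigma_{b-a}$. Its expected contribution is therefore at most $C\operatorname{tr}(\Sigma_a^{-1}\Sigma_{b-a})\le CN\zeta^2$. $\square$

**Proof of Theorem 4.** Choose cubes $O_1$ and $O_2$ on which $|\tilde a_0|\ge c$, with the four sets $\pm O_1,\pm O_2$ disjoint. Divide $O_1$ into $K^d$ equal subcubes, and put a rescaled copy $g_l$ of a fixed smooth bump in each. For $\xi\in\{0,1\}^{K^d}$, define

$$u_\xi(\omega)=\varepsilon K^{-\beta}\sum_l\xi_l[g_l(\omega)+g_l(-\omega)],\qquad\tilde a_\xi=z_\xi(1+u_\xi)\tilde a_0,$$

where $z_\xi=1+O(\varepsilon K^{-\beta})$ makes $\|a_\xi\|_0=1$.

For integer $r\ge0$, the $W_r$ norm of $u_\xi$ is $O(\varepsilon K^{r-\beta})$. By interpolation, its $W_\beta$ norm is $O(\varepsilon)$. Hence $a_\xi\in\mathcal K$ for small fixed $\varepsilon$ and large $N$.

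Restricting to $O_2$ gives $\|f_\xi-f_{\xi'}\|_{L^2}\ge c|z_\xi-z_{\xi'}|$. Restricting to $O_1$ gives

$$\|f_\xi-f_{\xi'}\|_{L^2}\ge c\|u_\xi-u_{\xi'}\|_{L^2}-C|z_\xi-z_{\xi'}|.$$

Together, these imply $\|f_\xi-f_{\xi'}\|_{L^2}\ge c\|u_\xi-u_{\xi'}\|_{L^2}$. The Varshamov–Gilbert lemma therefore supplies $\exp(cK^d)$ densities at mutual distance at least $c\varepsilon K^{-\beta}$.

Since $|\tilde a_\xi-\tilde a_0|\le C\varepsilon K^{-\beta}|\tilde a_0|$, Lemma A.5 applies at any sites. It bounds each divergence from $\mathbb P_{a_0}$ by $CN\varepsilon^2K^{-2\beta}\le C\varepsilon^2K^d$. For small $\varepsilon$, Fano's inequality (Tsybakov (2009, Chap. 2)) gives a risk of at least $cK^{-2\beta}$. $\square$

**Proof of Theorem 5.** (i) Put $a_\varepsilon=a\circ\varphi_\varepsilon$. The map $\varphi_\varepsilon$ preserves Lebesgue measure, and $\varphi_\varepsilon(s+k)=\varphi_\varepsilon(s)+k$ for $k\in\mathbb Z^d$. By (2.1), the two laws on the grid coincide.

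A change of variables and the Jacobi–Anger expansion give

$$\tilde a_\varepsilon(\omega)=\sum_{m\in\mathbb Z}\mathrm J_m(\varepsilon\omega_1)\,\tilde a(\omega-2\pi m\mathbf 1_2),\tag{A.10}$$

where the Bessel functions satisfy $|\mathrm J_m(y)|\le|y/2|^{|m|}/|m|!$. This proves the decay.

Now fix $\omega$ with $\omega_1\ne0$ and $\tilde a(\omega)\ne0$. By (A.10), the series $\sum_m\tilde a_\varepsilon(\omega+2\pi m\mathbf 1_2)e^{2\pi imy}$ equals a nonzero trigonometric polynomial times $\exp(i\varepsilon\omega_1\sin2\pi y)$. The last factor is not a rational function of $e^{2\pi iy}$, so the series has infinitely many nonzero terms. Thus $\tilde a_\varepsilon$ has unbounded support, and the two spectral densities differ.

(ii) Choose $\tilde a$ smooth, even, positive on $(-2\pi,2\pi)^d$ and zero elsewhere, with $\|a\|_0=1$. Take $L>\|a\|_\beta$. Define $b_\varepsilon$ by keeping the terms $|m|<q$ in (A.10) and normalizing in $L^2$. Since $\|a_\varepsilon\|_0=1$, the normalizing factor is $1+O(\varepsilon^q)$. The transform $\tilde b_\varepsilon$ is real, even and supported in $B$, and $b_\varepsilon\in\mathcal A$ for small $\varepsilon>0$.

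The Bessel bound gives

$$\sup_\omega\sum_m|(\tilde b_\varepsilon-\tilde a_\varepsilon)(\omega+2\pi m)|^2\le C\varepsilon^{2q}.$$

The folded density of $a_\varepsilon$ equals that of $a$, which is bounded away from zero. At grid sites, therefore, $\Sigma_{b_\varepsilon-a_\varepsilon}\le C\varepsilon^{2q}\Sigma_{a_\varepsilon}$. By Lemma A.5 and part (i), the divergence of $\mathbb P_{b_\varepsilon}$ from $\mathbb P_a=\mathbb P_{a_\varepsilon}$ is at most $CN\varepsilon^{2q}$.

Since $q\ge2$, we also have, uniformly on $B$,

$$\tilde b_\varepsilon(\omega)^2-\tilde a(\omega)^2=\varepsilon\,\omega_1\tilde a(\omega)\big[\tilde a(\omega-2\pi\mathbf 1_2)-\tilde a(\omega+2\pi\mathbf 1_2)\big]+O(\varepsilon^2).$$

The coefficient of $\varepsilon$ is not identically zero, so the two spectral densities are at $L^2$ distance at least $c\varepsilon$. Le Cam's two-point bound with $\varepsilon=cN^{-1/(2q)}$ completes the proof. $\square$
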